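# Analyzing strict linear inequalities beyond separable spaces via null families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of arbitrarily many strict inequalities, weak inequalities and equations, with coefficients in a real Banach space and unknown in its dual. Assume that the coefficients of the strict inequalities lie in a closed subspace which has Corson's property (C) or a weak\* fragmentable dual ball, for instance a reflexive, Asplund or Gâteaux smooth subspace. We prove that the system is inconsistent if and only if it admits a certificate of length $\omega_1$ formulated with closed convex hulls, and if and only if it has an inconsistent subsystem with at most $\aleph_1$ relations. This bound is sharp, and both equivalences can fail without the assumption. In Hilbert spaces the certificate can be taken orthogonal modulo the lineality space of the system. The analogous orthogonality criterion is valid for all systems exactly in the Banach spaces with the affine version of property (C).

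**AMS classification (2020):** 15A39; 46B26; 52A07; 90C48.

**Keywords:** strict inequalities; evenly convex hull; existence theorems; nonseparable Banach spaces; consequence relations.

## 1. Introduction

Let $Z$ be a real Banach space. We consider the system

$$\sigma=\{x(a_t)>b_t,\ t\in S;\ \ x(a_t)\ge b_t,\ t\in W;\ \ x(a_t)=b_t,\ t\in E\}\tag{1.1}$$

in the unknown $x\in Z^*$. Here $a_t\in Z$, $b_t\in\mathbb R$, $S\neq\emptyset$, and the three index sets are disjoint and of any cardinality. The *relaxed system* $\overline\sigma$ is obtained by replacing $>$ with $\ge$. Our first aim is to identify the obstructions to the consistency of $\sigma$ without assuming that $Z$ is separable. The second is to describe the inequalities implied by a consistent system.

For $Z=\mathbb R^n$, Goberna and Rodríguez [7, Theorem 3.1] removed the closedness assumption of [6]. They proved that $\sigma$ is consistent exactly when the origin lies outside the evenly convex hull of a set built from the coefficients. This equivalence carries over to every Banach space (Lemma 3.1). However, it moves the difficulty into the hull, since a point lies outside that hull exactly when another strict system is solvable.

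In separable spaces the difficulty is resolved by the description of evenly convex sets due to Daniilidis and Martínez-Legaz [2]. In terms of systems, $\sigma$ is consistent if and only if $\overline\sigma$ is consistent and no strict inequality becomes an equation on the solution set of $\overline\sigma$. This test already breaks down in Hilbert spaces. The system

$$\{x_\alpha>0,\ \alpha<\omega_1\}\quad\text{in }\ell_2(\omega_1)\tag{1.2}$$

passes it, and all its countable subsystems are consistent, but it has no solution.

The Kreps–Yan theorems in [9, 16] allow nonseparable spaces. They presuppose a functional which is positive on all the strict coefficient vectors, and this excludes (1.2). Kelley's criterion [10] for strictly positive measures requires a countable decomposition, so it certifies existence rather than inconsistency. Table 1 compares the settings.

| Ref. | Year | Coefficient space | $S$ | Criterion | Further assumption |
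|---|---|---|---|---|---|
| [12] | 1956 | $\mathbb R^n$ | finite | linear combinations | $W,E$ finite |
| [5] | 1968 | any dimension | empty | closed cone | none |
| [2] | 2002 | separable | arbitrary | lineality space | none |
| [6] | 2003 | $\mathbb R^n$ | arbitrary | convex hulls | closedness |
| [16] | 2005 | weakly Lindelöf | arbitrary | closed cones | a strictly positive functional |
| [7] | 2006 | $\mathbb R^n$ | arbitrary | evenly convex hull | none |

*Table 1*

A Banach space has *property* (C) [1] if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. We say that it has *property* $(\mathrm C_a)$ if this holds for families of closed affine subspaces. A version of the latter property for chains appears in Talponen [18].

A compact space is *fragmentable* if there is a metric on it, not necessarily related to its topology, for which every nonempty subset has nonempty relatively open subsets of arbitrarily small diameter. We call a Banach space *admissible* if it has $(\mathrm C_a)$ or its dual unit ball is fragmentable in the weak\* topology.

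Section 2 computes evenly convex hulls in admissible spaces. Section 3 contains the two main results.

1. Theorem 3.1 assumes that $\{a_t,\ t\in S\}$ lies in an admissible subspace, with no restriction on the other relations. It characterizes inconsistency by a family of $\omega_1$ strict inequalities satisfying a closed convex hull condition. It also shows that subsystems with $\aleph_1$ relations decide consistency. By (1.2) this number is optimal, and without the assumption no $\aleph_n$, $n\in\mathbb N$, suffices.

2. Theorem 3.2 gives an orthogonality criterion and proves that it is valid for all systems if and only if $Z$ has $(\mathrm C_a)$. In Hilbert spaces it says that an uncountable orthogonal family, as in (1.2), is the only obstruction missed by the separable test.

In separable spaces both criteria reduce to the known test, so the new content concerns nonseparable spaces. Section 4 treats consequence relations. No axioms beyond ZFC are used.

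Several ingredients have classical origins. Summing countably many positive functionals goes back to Krein and Rutman [11]. The recursion in Proposition 2.1 is modelled on Shapirovskii's argument for calibers of countably tight compact spaces (see [19]), and Lemma 2.3 is in the spirit of the projectional generators of [4]. Proposition 2.2 uses the transfinite form of Mazur's construction of basic sequences (see [8, 18]). The combinatorial structures in Examples 3.1 and 3.2 come from Stone [17], and from Erdős–Kakutani [3] and Kuratowski [13], respectively.

We write $\operatorname{cl}$, $\operatorname{conv}$, $\operatorname{cone}$ and $\operatorname{span}$ for the norm closure and the convex, convex conical and linear hulls. Cones contain the origin, and $\mathbb R_+\emptyset=\mathbb R\emptyset=\{0\}$. The *evenly convex hull* $\operatorname{eco}X$ is the intersection of the open halfspaces containing $X$.

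For a convex cone $K$ we put $\operatorname{lin}K=K\cap(-K)$, and $K^+$ is the set of continuous linear functionals which are nonnegative on $K$. The common kernel of a set $A$ of functionals is $A_\perp$, and the annihilator of a subspace $L$ is $L^\perp$. "Positive" means strictly positive, and $\mathbb N=\{1,2,\dots\}$.

The following known results supply admissible spaces.

**Proposition 1.1.** *Let $Y$ be a Banach space.*

(i) ([8, Chapter 5]) *Suppose that $Y$ is weakly Lindelöf determined, that is, it has a subset with dense span on which every functional has countable support. Then $Y$ has* (C), *and hence $(\mathrm C_a)$. This applies to all weakly compactly generated spaces, in particular to separable and to reflexive ones.*

(ii) ([14]) *If $Y$ is Asplund, then its dual ball is weak\* fragmented by the norm.*

(iii) ([15]) *If $Y$ has an equivalent Gâteaux smooth norm, then its dual ball is weak\* fragmentable.*

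## 2. The evenly convex hull

In this section $V$ is a real Banach space, $K\subset V$ is a convex cone and $\emptyset\ne X\subset K$. We put $L=\operatorname{lin}\operatorname{cl}K$. The bipolar theorem gives $L=(K^+)_\perp$. For a nonempty set $M\subset V$, the definition of the hull gives

$$0\notin\operatorname{eco}M\iff\text{some }f\in V^*\text{ is positive on }M.\tag{2.1}$$

**Lemma 2.1.** *The following conditions are equivalent:*

(i) $0\in\operatorname{eco}(X+K)$;

(ii) *no $f\in K^+$ is positive on $X$;*

(iii) *$X\cap A_\perp\neq\emptyset$ for every countable set $A\subset K^+$.*

**Proof.** A functional is positive on $X+K$ if and only if it belongs to $K^+$ and is positive on $X$. So (i) and (ii) are equivalent by (2.1). Clearly (iii) implies (ii).

Assume (ii) and let $f_1,f_2,\ldots\in K^+$. The functional $\sum_n2^{-n}(1+\|f_n\|)^{-1}f_n\in K^+$ vanishes at some $z\in X$. All the terms are nonnegative at $z$, so every $f_n$ vanishes there. $\square$

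In all families $(z_\alpha)_{\alpha<\omega_1}$ below, repetitions are allowed. We call such a family in $K$ a *$K$-null family* if

$$0\in\operatorname{cl}\big(\operatorname{conv}\{z_\alpha,\ \alpha\in I\}+K\big)\quad\text{for every uncountable }I\subset\omega_1.\tag{2.2}$$

For example, a constant family is $K$-null exactly when its value lies in $L$.

**Lemma 2.2.** *Let $(z_\alpha)_{\alpha<\omega_1}$ be a family in $K$.*

(i) *It is $K$-null if and only if $\{\alpha\mid f(z_\alpha)\ne0\}$ is countable for each $f\in K^+$.*

(ii) *If it is $K$-null and $K=\operatorname{cone}C$, then it is $(\operatorname{cone}C_0)$-null for some $C_0\subset C$ with $|C_0|\le\aleph_1$.*

**Proof.** (i) Suppose that $f\in K^+$ and $f(z_\alpha)\neq0$ for uncountably many $\alpha$. Then there are $\varepsilon>0$ and an uncountable $I$ with $f(z_\alpha)\ge\varepsilon$ for $\alpha\in I$, so (2.2) fails.

Conversely, if (2.2) fails for $I$, separation gives $f\in V^*$ and $\varepsilon>0$ with $f\ge\varepsilon$ on $\operatorname{conv}\{z_\alpha,\ \alpha\in I\}+K$. Then $f\in K^+$ and $f(z_\alpha)\ge\varepsilon$ for $\alpha\in I$.

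(ii) There are at most $\aleph_1$ rational convex combinations $w$ of the $z_\alpha$. For each of them choose $k_n\in K$ with $\|w+k_n\|\to\operatorname{dist}(-w,K)$. All these $k_n$ and all the $z_\alpha$ lie in $K_0=\operatorname{cone}C_0$ for some $C_0\subset C$ with $|C_0|\le\aleph_1$. By continuity, $\operatorname{dist}(-w,K_0)=\operatorname{dist}(-w,K)$ for every convex combination $w$ of the $z_\alpha$. Hence (2.2) holds with $K_0$ in place of $K$. $\square$

We shall use property $(\mathrm C_a)$ in the following form, obtained by adding the set $\{f=1\}$ to the family.

> $(*)$ If a continuous linear functional $f$ vanishes on the intersection of a family of closed linear subspaces, then it vanishes on the intersection of a countable subfamily.

The next lemma is the central step. Its point is that $A$ is countable however large $D$ is.

**Lemma 2.3.** *Let $Y$ be admissible and let $Q$ be a nonempty weak\* compact subset of the unit ball of $Y^*$. One can assign to each finite set $B\subset Y$ a countable set $\Phi(B)\subset Q$ with the following property. For $D\subset Y$, put*

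$$\Phi[D]=\bigcup\{\Phi(B)\mid B\subset D\text{ finite}\}.$$

*Then, for all $D\subset Y$ and $f\in Q$, there is a countable set $A\subset\Phi[D]$ such that $f$ vanishes on $D\cap A_\perp$.*

**Proof.** *Case 1: $Y$ has $(\mathrm C_a)$.* Choose $\Phi(B)$ so that its image under the map $h\mapsto(h(z))_{z\in B}\in\mathbb R^B$ is dense in the image of $Q$. Given $D$ and $f$, we have

$$|f(z)|\le\sup\{|h(z)|\mid h\in\Phi[D]\}$$

for $z\in\operatorname{span}D$. Both sides are Lipschitz in $z$, so the inequality holds on $\operatorname{cl}\operatorname{span}D$. Thus $f$ vanishes on the intersection of $\operatorname{cl}\operatorname{span}D$ with the kernels of all $h\in\Phi[D]$. Now $(*)$ provides $A$.

*Case 2: the dual ball is fragmented by a metric $d$.* Topological terms refer to the weak\* topology, and diameters to $d$.

For each $n\in\mathbb N$ define a decreasing transfinite sequence of compact sets $Q_{n,\xi}$, starting from $Q_{n,0}=Q$. At a successor step remove a nonempty relatively open set of diameter less than $1/n$. At a limit step take the intersection. Stop on reaching the empty set.

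Let $R\subset Q$ be nonempty and compact. By compactness, the first $\xi$ with $R\cap Q_{n,\xi}=\emptyset$ is a successor. So there is a last ordinal $\xi_n(R)$ for which this intersection is nonempty. The set

$$\tau_n(R)=R\cap Q_{n,\xi_n(R)}$$

is nonempty and compact. It lies in the piece removed at the next step, so its diameter is less than $1/n$.

By a *box over* $D\subset Y$ we mean a set

$$\{h\in Q\mid p_z\le h(z)\le q_z,\ z\in B\},$$

where $B\subset D$ is finite and the $p_z,q_z$ are rational. For finite sequences of boxes put $R(\emptyset)=Q$ and

$$R(U_1,\dots,U_n)=\tau_n\big(R(U_1,\dots,U_{n-1})\cap U_n\big),$$

whenever the intersection on the right is defined and nonempty. Fix a point $y(U_1,\dots,U_n)$ in each such set. For finite $B$, let $\Phi(B)$ consist of the points so obtained from boxes over $B$. This set is countable.

Now fix $D$ and $f$, and let $F=\{h\in Q\mid h=f\text{ on }D\}$. The boxes over $D$ which contain $f$ are compact and stable under finite intersections, and their intersection is $F$. We choose such boxes $U_1,U_2,\dots$ so that every $R_n=R(U_1,\dots,U_n)$ is defined and meets $F$.

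Start with $R_0=Q$. Suppose that $R_{n-1}$ meets $F$, and let $\xi=\xi_n(R_{n-1}\cap F)$. Then $R_{n-1}\cap F\cap Q_{n,\xi+1}=\emptyset$. By compactness there is a box $U_n\supset F$ over $D$ such that

$$R_{n-1}\cap U_n\cap Q_{n,\xi+1}=\emptyset.$$

It follows that $\xi_n(R_{n-1}\cap U_n)=\xi$. Hence $R_n=R_{n-1}\cap U_n\cap Q_{n,\xi}$, and this set meets $F$.

The compact sets $R_n$ decrease, meet $F$, and have diameters tending to zero. Their intersection is therefore a single point $g$, and $g\in F$. Let $y_n=y(U_1,\dots,U_n)$ and $A=\{y_n,\ n\in\mathbb N\}\subset\Phi[D]$. Every cluster point of $(y_n)$ lies in all the $R_n$, so $y_n\to g$. For $z\in D\cap A_\perp$ we obtain $f(z)=g(z)=\lim_n y_n(z)=0$. $\square$

**Proposition 2.1.** *Assume that $X$ lies in an admissible closed subspace $Y$ of $V$. Then $0\in\operatorname{eco}(X+K)$ if and only if $X$ contains a $K$-null family.*

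**Proof.** If $X$ contains a $K$-null family, then by Lemma 2.2(i) no $f\in K^+$ is positive on $X$, and Lemma 2.1 applies.

Conversely, let $0\in\operatorname{eco}(X+K)$. Apply Lemma 2.3 to the weak\* compact set

$$Q=\{f|_Y\mid f\in K^+,\ \|f\|\le1\}.$$

Suppose that $\alpha<\omega_1$ and $D_\alpha=\{z_\beta,\ \beta<\alpha\}$ has been constructed. Since $\Phi[D_\alpha]$ is countable, Lemma 2.1(iii) allows us to choose

$$z_\alpha\in X\cap\Phi[D_\alpha]_\perp.$$

Let $D=\{z_\alpha,\ \alpha<\omega_1\}$ and $f\in Q$, and take the countable set $A\subset\Phi[D]$ given by Lemma 2.3. There is $\gamma<\omega_1$ with $A\subset\Phi[D_\gamma]$. For $\alpha\ge\gamma$ we have $z_\alpha\in D\cap A_\perp$, and so $f(z_\alpha)=0$. By Lemma 2.2(i), the family is $K$-null. $\square$

Write $|z|_L=\operatorname{dist}(z,L)$. We call $(z_\alpha)_{\alpha<\omega_1}$ *orthogonal modulo $L$* if, for every $\alpha<\omega_1$,

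$$|u|_L\le|u+v|_L\quad\text{for all }u\in\operatorname{span}\{z_\beta,\ \beta<\alpha\},\ v\in\operatorname{span}\{z_\beta,\ \beta\ge\alpha\}.\tag{2.3}$$

This is Birkhoff–James orthogonality in $V/L$. In a Hilbert space it means that the projections of the $z_\alpha$ onto the orthogonal complement of $L$ are pairwise orthogonal.

**Proposition 2.2.** *Assume that $V$ has $(\mathrm C_a)$. Then $0\in\operatorname{eco}(X+K)$ if and only if $X$ contains a family $(z_\alpha)_{\alpha<\omega_1}$ which is orthogonal modulo $L$. Every such family is $K$-null.*

**Proof.** Let $0\in\operatorname{eco}(X+K)$. Since $L=(K^+)_\perp$, property $(*)$ shows that each $h\in L^\perp$ vanishes on the common kernel of countably many members of $K^+$. Lemma 2.1(iii) therefore improves to

$$X\cap A_\perp\ne\emptyset\quad\text{for every countable }A\subset L^\perp.\tag{2.4}$$

Suppose that the $z_\beta$, $\beta<\alpha$, have been chosen. Their span is separable. By the Hahn–Banach theorem, the unit ball of $L^\perp$ has a countable subset $A_\alpha$ such that $|u|_L=\sup_{h\in A_\alpha}h(u)$ on that span. By (2.4), choose $z_\alpha\in X$ annihilated by $\bigcup_{\beta\le\alpha}A_\beta$. For $u,v$ as in (2.3) we get

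$$|u+v|_L\ge\sup_{h\in A_\alpha}h(u+v)=\sup_{h\in A_\alpha}h(u)=|u|_L.$$

Conversely, let a family in $X$ satisfy (2.3), and put

$$H_\alpha=\operatorname{cl}\big(L+\operatorname{span}\{z_\beta,\ \beta\ge\alpha\}\big).$$

Inequality (2.3) extends to all $v\in H_\alpha$. Let $w\in\bigcap_\alpha H_\alpha$ and $\varepsilon>0$. Since $w\in H_0$, there are $\alpha<\omega_1$ and $u\in\operatorname{span}\{z_\beta,\ \beta<\alpha\}$ with $|u-w|_L<\varepsilon$. Since $w\in H_\alpha$, we have $|u|_L\le|u-w|_L$, so $|w|_L<2\varepsilon$. Thus $\bigcap_\alpha H_\alpha=L$.

Each $f\in K^+$ vanishes on $L$. The $H_\alpha$ decrease, so by $(*)$ it vanishes on one of them. Hence the family is $K$-null by Lemma 2.2(i), and $0\in\operatorname{eco}(X+K)$ by Proposition 2.1. $\square$

We obtain a Carathéodory theorem for the evenly convex hull, and an extension of the description in [2] to all Hilbert spaces.

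**Corollary 2.1.** *Let $\emptyset\neq M\subset V$ and $z\in V$.*

(i) *If $V$ is admissible and $z\in\operatorname{eco}M$, then $z\in\operatorname{eco}M_0$ for some $M_0\subset M$ with $|M_0|\le\aleph_1$.*

(ii) *Let $V$ be a Hilbert space and let $\pi$ be the orthogonal projection with kernel $\operatorname{lin}\operatorname{cl}\operatorname{cone}(M-z)$. Then $z\in\operatorname{eco}M$ if and only if $\pi(M-z)$ contains the origin or an uncountable orthogonal set.*

**Proof.** We may assume that $z=0$. Take $X=M$ and $K=\operatorname{cone}M$. By (2.1), $0\in\operatorname{eco}M$ if and only if $0\in\operatorname{eco}(X+K)$. So (ii) follows from Proposition 2.2.

For (i), Proposition 2.1 and Lemma 2.2(ii) give a set $M_0\subset M$, with $|M_0|\le\aleph_1$, which contains a $(\operatorname{cone}M_0)$-null family. No functional is positive on $M_0$, so $0\in\operatorname{eco}M_0$. $\square$

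The last lemma of this section takes care of the right-hand sides. Products with $\mathbb R$ carry the norm $(\|a\|^2+b^2)^{1/2}$.

**Lemma 2.4.** *If $Y$ has $(\mathrm C_a)$, then so does $Y\times\mathbb R$. The same holds for weak\* fragmentability of the dual ball.*

**Proof.** Consider a family of closed affine subspaces of $Y\times\mathbb R$ whose countable intersections are nonempty, and add these intersections to the family. The last coordinate maps each member onto a point or onto $\mathbb R$. If some member is mapped onto a point, call that point $r$. Otherwise put $r=0$. In both cases every member meets $Y\times\{r\}$. Property $(\mathrm C_a)$, applied to these sections, gives a common point.

If $d$ fragments the unit ball $\mathbb B$ of $Y^*$, then $d(f,g)+|r-s|$ fragments $\mathbb B\times[-1,1]$, which contains the dual ball of $Y\times\mathbb R$. Indeed, given a nonempty subset, first restrict the last coordinate to a short open interval, and then apply fragmentability to the projection of what remains onto $\mathbb B$. $\square$

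## 3. Existence of solutions

Put $c_t=(a_t,b_t)$ and $C_I=\{c_t,\ t\in I\}$. The vector $c_*=(0,-1)$ represents the trivial inequality $0>-1$. We associate with $\sigma$ the following subsets of $Z\times\mathbb R$:

$$X_\sigma=C_S\cup\{c_*\},\qquad K_\sigma=\operatorname{cone}\big(X_\sigma\cup C_W\cup C_E\cup(-C_E)\big),$$

$$L_\sigma=\operatorname{lin}\operatorname{cl}K_\sigma,\qquad M_\sigma=C_S+\mathbb R_+C_W+\mathbb RC_E.$$

For $Z=\mathbb R^n$, the equivalence of (i), (iii) and (iv) in the next lemma is [7, Theorem 3.1]. Its extension needs no new idea.

**Lemma 3.1.** *In any Banach space $Z$, the following conditions are equivalent:*

(i) *$\sigma$ is consistent;*

(ii) *some $f\in K_\sigma^+$ is positive on $X_\sigma$;*

(iii) $0\notin\operatorname{eco}(M_\sigma\cup\{c_*\})$;

(iv) *$0\notin\operatorname{eco}M_\sigma$ and $(0,1)\notin\operatorname{cl}\operatorname{cone}\big(C_S\cup C_W\cup C_E\cup(-C_E)\big)$.*

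**Proof.** If $x$ solves $\sigma$, then $f=(x,-1)$ satisfies (ii). If $f=(x,-r)$ satisfies (ii), then $r=f(c_*)>0$ and $x/r$ solves $\sigma$.

A functional is positive on $M_\sigma$ exactly when it is positive on $C_S$, nonnegative on $C_W$ and zero on $C_E$. Hence (ii) and (iii) are equivalent, and they imply (iv).

Under (iv), choose $g$ positive on $M_\sigma$. By separation, choose $h$ nonnegative on the cone in (iv) with $h(c_*)>0$. Then $g+\lambda h$ satisfies (ii) for large $\lambda$. $\square$

**Theorem 3.1.** *Assume that $\{a_t,\ t\in S\}$ lies in an admissible closed subspace $Y$ of $Z$. Then the following conditions are equivalent:*

(i) *$\sigma$ is inconsistent;*

(ii) $0\in\operatorname{eco}(M_\sigma\cup\{c_*\})$;

(iii) *there is a family $(z_\alpha)_{\alpha<\omega_1}$ in $C_S\cup\{c_*\}$, possibly with repetitions, such that*

$$0\in\operatorname{cl}\big(\operatorname{conv}\{z_\alpha,\ \alpha\in I\}+K_\sigma\big)\quad\text{for every uncountable }I\subset\omega_1;$$

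(iv) *$\sigma$ has an inconsistent subsystem with at most $\aleph_1$ relations.*

*The assumption is needed only to obtain* (iii) *and* (iv) *from* (i) *or* (ii).

**Proof.** Lemma 3.1 gives (i) $\Leftrightarrow$ (ii), and (iv) $\Rightarrow$ (i) is obvious.

(i) $\Rightarrow$ (iii) By Lemmas 3.1 and 2.1, $0\in\operatorname{eco}(X_\sigma+K_\sigma)$. The set $X_\sigma$ lies in $Y\times\mathbb R$, which is admissible by Lemma 2.4. Proposition 2.1 provides the family.

(iii) $\Rightarrow$ (iv) By Lemma 2.2(ii), the family is null for a cone spanned by at most $\aleph_1$ of the generators of $K_\sigma$. Choose a subsystem $\rho$ with at most $\aleph_1$ relations, at least one of them strict, such that $K_\rho$ contains these generators and $X_\rho$ contains every $z_\alpha$. The family is $K_\rho$-null, so no $f\in K_\rho^+$ is positive on $X_\rho$. By Lemma 3.1, $\rho$ is inconsistent. $\square$

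In Kuhn's terminology [12], condition (iii) says that the contradiction $0>0$ is a limit of legal linear combinations which give total weight at least one to any prescribed uncountable part of the family.

The space $L_\sigma$ has a direct meaning. The members of $K_\sigma^+$ which are positive at $c_*$ are the positive multiples of the functionals $(x,-1)$ with $x$ a solution of $\overline\sigma$. Hence

$$c_*\in L_\sigma\iff\overline\sigma\text{ is inconsistent}.\tag{3.1}$$

If $\overline\sigma$ is consistent, then every member of $K_\sigma^+$ is a difference of two such multiples. In that case

$$(a,b)\in L_\sigma\iff x(a)=b\text{ for every solution }x\text{ of }\overline\sigma.\tag{3.2}$$

The next theorem determines the spaces in which $L_\sigma$ is all one needs to know besides the strict inequalities.

**Theorem 3.2.** *For a real Banach space $Z$, the following conditions are equivalent:*

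(i) *$Z$ has property $(\mathrm C_a)$;*

(ii) *every system* (1.1) *is inconsistent precisely when $X_\sigma$ contains a family $(z_\alpha)_{\alpha<\omega_1}$ which is orthogonal modulo $L_\sigma$;*

(iii) *any two systems* (1.1) *with the same strict inequalities and the same space $L_\sigma$ are both consistent or both inconsistent.*

**Proof.** (i) $\Rightarrow$ (ii) follows from Lemmas 2.1, 2.4 and 3.1 and Proposition 2.2, while (ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i) Suppose that $\mathcal F$ is a family of closed affine subspaces of $Z$ with empty intersection, all of whose countable intersections are nonempty. We construct two systems which violate (iii).

Some member of $\mathcal F$ lies in a closed hyperplane $H$. We intersect all members with $H$, translate so that $H=\{g=1\}$ with $g\in Z^*$, and add all countable intersections to $\mathcal F$. For $F\in\mathcal F$ let $N_F=\operatorname{cl}\operatorname{span}F$.

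We have $N_F\cap H=F$. Indeed, if $u_n\in\operatorname{span}F$ and $u_n\to u\in H$, then $u_n/g(u_n)\in F$ for large $n$, and these points tend to $u$. Consequently $g$ vanishes on $\bigcap_FN_F$. Thus the seminorm

$$q(z)=\sup_{F\in\mathcal F}\operatorname{dist}(z,N_F)\le\|z\|$$

satisfies

$$q(z)=0\ \Longrightarrow\ g(z)=0.\tag{3.3}$$

On any separable subspace, $q$ coincides with $\operatorname{dist}(\cdot,N_F)$ for some $F\in\mathcal F$, and hence for every smaller member of $\mathcal F$. To see this, intersect countably many members which approach the supremum at the points of a countable dense set.

We can therefore choose recursively decreasing sets $F_\alpha\in\mathcal F$ and points $z_\alpha\in F_\alpha$, $\alpha<\omega_1$, such that $q=\operatorname{dist}(\cdot,N_{F_\alpha})$ on $\operatorname{span}\{z_\beta,\ \beta<\alpha\}$. Then $g(z_\alpha)=1$, so $q(z_\alpha)>0$. For $u\in\operatorname{span}\{z_\beta,\ \beta<\alpha\}$ and $v\in\operatorname{span}\{z_\beta,\ \beta\ge\alpha\}$ we have

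$$q(u)=\operatorname{dist}(u+v,N_{F_\alpha})\le q(u+v).\tag{3.4}$$

Applying (3.4) at $\alpha$ and at $\alpha+1$ gives $|\lambda_\alpha|\,q(z_\alpha)\le2q(\sum_\beta\lambda_\beta z_\beta)$ for every finite sum. So the $z_\alpha$ form an algebraic basis of their span $G$, and the coordinate functionals extend to functionals $h_\alpha\in Z^*$. For $\alpha\le\omega_1$ and $u\in G$, put $P_\alpha u=\sum_{\beta<\alpha}h_\beta(u)z_\beta$. By (3.4), $q(P_\alpha u)\le q(u)$. We claim that

$$w\in\operatorname{cl}G,\quad h_\alpha(w)=0\text{ for all }\alpha<\omega_1\ \Longrightarrow\ g(w)=0.\tag{3.5}$$

Take $u_n\in G$ with $u_n\to w$. We show by induction on $\alpha\le\omega_1$ that $q(P_\alpha u_n)\to0$. The case $\alpha=0$ is trivial, and the successor step follows from $h_\alpha(u_n)\to0$.

Let $\alpha$ be a limit ordinal and $\varepsilon>0$. Choose $m$ with $\|u_n-u_m\|<\varepsilon$ for $n\ge m$, and then $\beta<\alpha$ with $P_\beta u_m=P_\alpha u_m$. For $n\geq m$,

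$$q(P_\alpha u_n)\le q(P_\beta u_n)+q\big((P_\alpha-P_\beta)(u_n-u_m)\big)\le q(P_\beta u_n)+2\varepsilon.$$

This completes the induction. The case $\alpha=\omega_1$ gives $q(w)=0$, and (3.5) follows from (3.3).

Now consider

$$\sigma_1=\Big\{x(z_\alpha)>0,\ \alpha<\omega_1;\ \ x\Big(z_0-\sum_{\alpha\in B}z_\alpha\Big)\ge0,\ B\subset\omega_1\setminus\{0\}\text{ finite}\Big\}.$$

This system is inconsistent, because the finite sums of an uncountable family of positive numbers are unbounded. Let $J\subset G$ be the convex cone generated by its coefficient vectors, and let $N=\operatorname{lin}\operatorname{cl}J$. The functionals $h_0$ and $h_0+h_\alpha$ are nonnegative on $J$, so they vanish on $N$. By (3.5), so does $g$. Hence $g$ solves

$$\sigma_2=\{x(z_\alpha)>0,\ \alpha<\omega_1;\ \ x(w)=0,\ w\in N\}.$$

The cone generated by the $z_\alpha$ and $N$ lies between $N$ and $\operatorname{cl}J$. Therefore $L_{\sigma_1}=L_{\sigma_2}=N\times\{0\}$, and (iii) fails. $\square$

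Theorem 3.1 also covers spaces where this simplification is impossible. The space $C[0,\omega_1]$ is Asplund, since $[0,\omega_1]$ is scattered [14]. It fails $(\mathrm C_a)$, as the sets $\{u\mid u=0\text{ on }[0,\alpha],\ u(\omega_1)=1\}$, $\alpha<\omega_1$, show.

We now recover the known separable test and complete it in Hilbert spaces.

**Corollary 3.1** (cf. [2, 11]). *Assume that $\{a_t,\ t\in S\}$ is separable. Then $\sigma$ is inconsistent if and only if one of the following holds:*

(a) *$\overline\sigma$ is inconsistent;*

(b) *for some $t\in S$, every solution of $\overline\sigma$ satisfies $x(a_t)=b_t$.*

**Proof.** Sufficiency is clear. Let $\sigma$ be inconsistent and take the family in Theorem 3.1(iii). Restrict the functionals in $K_\sigma^+$ of norm at most one to the separable space $\operatorname{cl}\operatorname{span}X_\sigma$. The restrictions form a weak\* compact metrizable set. By Lemma 2.2(i), some $z_\alpha$ is annihilated by a countable dense subset of it. Then $z_\alpha\in L_\sigma$, and (3.1) and (3.2) give (a) or (b). $\square$

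**Corollary 3.2.** *Let $Z$ be any real Hilbert space, and let $\pi$ be the orthogonal projection of $Z\times\mathbb R$ with kernel $L_\sigma$. Then $\sigma$ is inconsistent if and only if* (a), (b) *or the following condition holds:*

(c) *there is an uncountable set $S'\subset S$ such that the vectors $\pi c_t$, $t\in S'$, are nonzero and pairwise orthogonal.*

**Proof.** By (3.1) and (3.2), $X_\sigma$ meets $L_\sigma$ exactly when (a) or (b) holds, and then $\sigma$ is inconsistent. Otherwise a family in $X_\sigma$ which is orthogonal modulo $L_\sigma$ has no repetitions. In that case the criterion in Theorem 3.2(ii) is equivalent to (c). $\square$

The next two examples show that the assumption in Theorem 3.1 cannot be dropped, either for (iii) or for (iv).

**Example 3.1.** *If $Z$ contains an isomorphic copy of $\ell_1(\omega_1)$, then some inconsistent system fails condition* (iii) *of Theorem 3.1.*

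Let $\Lambda$ be the set of nonzero countable limit ordinals. Take vectors $(e_\delta)_{\delta\in\Lambda}$ in $Z$ equivalent to the unit vector basis of $\ell_1(\Lambda)$, and write $x_\delta=x(e_\delta)$. By the Hahn–Banach theorem, every bounded family $(x_\delta)$ comes from some $x\in Z^*$.

For each $\delta\in\Lambda$ fix a strictly increasing sequence $(\delta_n)_{n\in\mathbb N}$ with supremum $\delta$. Call a nonempty finite set $B\subset\Lambda$ *tight* if the sequences of its members agree in their first $|B|$ terms. Let

$$\sigma=\Big\{x_\delta>0,\ \delta\in\Lambda;\ \ \sum_{\delta\in B}x_\delta\le1,\ B\text{ tight}\Big\}.$$

If $x$ were a solution, then $\{\delta\mid x_\delta>1/k\}$ would be stationary for some $k$. Applying Fodor's pressing-down lemma $k$ times, we would find a stationary subset on which $\delta_1,\dots,\delta_k$ are constant. Any $k$ of its members form a tight set with sum greater than one. So $\sigma$ is inconsistent.

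Now take any family $(z_\alpha)_{\alpha<\omega_1}$ in $X_\sigma$. To see that it is not $K_\sigma$-null, it suffices by Lemma 2.2(i) to find a solution $x$ of $\overline\sigma$ such that $(x,-1)$ is positive at $z_\alpha$ for uncountably many $\alpha$. If $c_*$ occurs uncountably often, take $x=0$. If some $(e_\delta,0)$ does, take the indicator of $\{\delta\}$.

Otherwise the set $\Delta$ of those $\delta$ for which $(e_\delta,0)$ occurs is uncountable, and so unbounded in $\omega_1$. Hence $\{\delta_n,\ \delta\in\Delta\}$ is uncountable for some $n$. Choose an uncountable $\Delta'\subset\Delta$ on which $\delta\mapsto\delta_n$ is injective. Put $x_\delta=1/n$ on $\Delta'$ and $x_\delta=0$ elsewhere. A tight set either has fewer than $n$ elements or meets $\Delta'$ at most once. Thus $x$ solves $\overline\sigma$, as required.

**Corollary 3.3.** *Let $Z$ have an unconditional basis, possibly uncountable. Conditions* (i) *and* (iii) *of Theorem 3.1 are equivalent for every system* (1.1) *if and only if $Z$ contains no isomorphic copy of $\ell_1(\omega_1)$.*

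**Proof.** Necessity is Example 3.1. For sufficiency, let $(e_\gamma)$ be a normalized basis with unconditional constant $\kappa$. Suppose that some $f\in Z^*$ has uncountable support on it. Then there is $\varepsilon>0$ with $|f(e_\gamma)|\ge\varepsilon$ for uncountably many $\gamma$. For finite sums over these $\gamma$,

$$\varepsilon\sum|\lambda_\gamma|\le\kappa\|f\|\,\Big\|\sum\lambda_\gamma e_\gamma\Big\|,$$

so $Z$ contains $\ell_1(\omega_1)$. In the absence of such a copy, $Z$ is therefore weakly Lindelöf determined, and Theorem 3.1 applies. $\square$

**Example 3.2.** *For every $n\in\mathbb N$ there is an inconsistent system with coefficients in $\ell_1(\omega_n)$ whose subsystems with fewer than $\aleph_n$ relations are all consistent.*

Write $[B]^n$ for the set of $n$-element subsets of $B$. Let $Z=\ell_1([\omega_n]^n)$ and

$$\sigma=\Big\{x_e>0,\ e\in[\omega_n]^n;\ \ \sum_{e\in[B]^n}x_e\le|B|^{n-1},\ \emptyset\ne B\subset\omega_n\text{ finite}\Big\}.$$

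We first show that, if $|D|\le\aleph_{n-1}$, then there is a map $h:[D]^n\to\mathbb N$ which takes each value at most $|B|^{n-1}$ times on $[B]^n$, for every nonempty finite $B\subset D$. For $n=1$, take $h$ injective. For $n>1$, well-order $D$ in type at most $\omega_{n-1}$. Each $\beta\in D$ has at most $\aleph_{n-2}$ predecessors, so by induction they carry a map $h_\beta$ of this kind for $n-1$. Put $h(e)=h_\beta(e\setminus\{\beta\})$, where $\beta=\max e$. Summing over $\beta\in B$ gives the bound.

The strict inequalities of a subsystem with fewer than $\aleph_n$ relations are indexed within $[D]^n$ for some such $D$. The subsystem is solved by $x_e=2^{-h(e)}$ on $[D]^n$ and $x_e=0$ elsewhere.

Next take disjoint sets $D_1,\dots,D_n\subset\omega_n$ with $|D_i|=\aleph_i$. We claim that every map $m:D_1\times\dots\times D_n\to\mathbb N$ has a value $m_0$ such that, for each $k$, it equals $m_0$ on some product of $k$-element sets.

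This is clear for $n=1$. For $n>1$, induction assigns such a value to each map $m(\cdot,\beta)$, $\beta\in D_n$, and $\aleph_n$ of these $\beta$ receive the same value $m_0$. For fixed $k$ there are only $\aleph_{n-1}$ products of $k$-element sets in $D_1\times\dots\times D_{n-1}$. So $k$ of those $\beta$ share one product, which proves the claim.

If $x$ solved $\sigma$, we could apply the claim to $m(\beta_1,\dots,\beta_n)=\lceil1/x_{\{\beta_1,\dots,\beta_n\}}\rceil$. Taking for $B$ the union of the $n$ factors would give $k^n/m_0\le(nk)^{n-1}$ for all $k$, which is false. Hence $\sigma$ is inconsistent.

We do not claim that admissibility is necessary in Theorem 3.1. In particular, we do not know whether its conclusion holds in every space containing no copy of $\ell_1$.

## 4. Consequence relations

In this section $\sigma$ is consistent. An inequality is a *consequence* of $\sigma$ if all the solutions of $\sigma$ satisfy it. For weak inequalities, the classical criterion (see [7, Proposition 4.1]) needs no assumption on $Z$.

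**Proposition 4.1.** *The inequality $x(a)\ge b$ is a consequence of $\sigma$ if and only if $(a,b)\in\operatorname{cl}K_\sigma$. In that case it is a consequence of a countable subsystem.*

**Proof.** Sufficiency holds because $(x,-1)\in K_\sigma^+$ for every solution $x$.

For necessity, fix a solution $x^0$. Given $f\in K_\sigma^+$ and $\varepsilon>0$, the functional $f+\varepsilon(x^0,-1)$ is a positive multiple of $(x,-1)$ for some solution $x$. So it is nonnegative at $(a,b)$. Let $\varepsilon\to0$ and apply the bipolar theorem. Finally, a sequence in $K_\sigma$ converging to $(a,b)$ involves only countably many relations. $\square$

**Proposition 4.2.** *Assume that $\{a_t,\ t\in S\}$ lies in an admissible closed subspace of $Z$. Let $(a,b)\in Z\times\mathbb R$ be arbitrary, and put $K'=K_\sigma-\mathbb R_+(a,b)$. The following conditions are equivalent:*

(i) *$x(a)>b$ is a consequence of $\sigma$;*

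(ii) *$X_\sigma$ contains a $K'$-null family;*

(iii) *$x(a)>b$ is a consequence of a subsystem with at most $\aleph_1$ relations.*

*If $Z$ has $(\mathrm C_a)$, they are also equivalent to:*

(iv) *$X_\sigma$ contains a family $(z_\alpha)_{\alpha<\omega_1}$ which is orthogonal modulo $\operatorname{lin}\operatorname{cl}K'$.*

**Proof.** Condition (i) means that $\sigma'=\sigma\cup\{x(-a)\ge-b\}$ is inconsistent, and likewise for subsystems. We have $X_{\sigma'}=X_\sigma$ and $K_{\sigma'}=K'$. Apply Theorems 3.1 and 3.2 to $\sigma'$. $\square$

In contrast with Proposition 4.1, countable subsystems are not enough here.

**Example 4.1.** In $\ell_2(\omega_1)$, the system $\{x_0+x_\alpha>0,\ 0<\alpha<\omega_1\}$ is solved by the unit vector with index $0$. Every solution has $x_\alpha=0$ for some $\alpha>0$, so $x_0>0$ is a consequence. On the other hand, each countable subsystem has a solution with $x_0=0$: give positive square summable values to the other coordinates which occur in it. Hence the bound in Proposition 4.2(iii) is sharp.
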